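# A Short Proof That Eigenvector Disjunctions Solve Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrix completion can be solved to certifiable optimality by refining a semidefinite relaxation with eigenvector disjunctions. Bertsimas, Cory-Wright, Lo, and Pauphilet proved that this procedure terminates for every positive tolerance and that its limit points yield optimal solutions. Their proof bounds the distance between iterates from below in a specially constructed norm and then packs balls. We give a self-contained proof of the full theorem that needs no distance estimate and no packing. We evaluate each cut at a limit point, as in the classical analysis of cutting planes, and one passage to the limit gives both finite termination and feasibility of all limit points. Separately, we bound the depth of the associated branch-and-bound tree by $(1+12\sqrt{k}/\epsilon)^{n+k}$ for $n\times m$ matrices of rank $k$ and tolerance $\epsilon$. The original argument leads to an exponent quadratic in $n$.

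## 1. Introduction

This paper gives a short proof of the convergence theorem behind disjunctive branch-and-bound for matrix completion. The data are entries $A_{i,j}$ for $(i,j)\in\mathcal I\subseteq[n]\times[m]$, a rank bound $k\ge1$, and a regularization parameter $\gamma>0$. The problem is

$$
\min_{X\in\mathbb R^{n\times m}}\ \frac1{2\gamma}\|X\|_F^2+\frac12\sum_{(i,j)\in\mathcal I}(X_{i,j}-A_{i,j})^2\quad\text{s.t.}\quad \operatorname{Rank}(X)\le k. \tag{1}
$$

Bertsimas, Cory-Wright, Lo, and Pauphilet (2023), henceforth BCLP, model the rank constraint with a projection matrix $Y=UU^\top$. They relax this equation to $Y\succeq UU^\top$ and restore it gradually by branching along eigenvectors of $UU^\top-Y$. Their Theorem 1 states that this procedure converges, and it is the result we reprove.

### 1.1. Literature Review

Our proof draws on two lines of work: one supplies the algorithm, and the other the method of analysis.

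**Eigenvector disjunctions.** The projection formulation and its relaxation are due to Bertsimas, Cory-Wright, and Pauphilet (2022, 2023). Saxena et al. (2010) derived disjunctive cuts from eigenvectors of a violated semidefinite constraint, and Anstreicher (2022) branched on such eigenvectors.

The only proof of the convergence theorem that we know of is that of BCLP. It combines the cut satisfied by one iterate with the violation at an earlier one. The Cauchy–Schwarz inequality and a comparison of matrix norms then show that iterates are more than $\epsilon$ apart in the norm $\|Y\|_F+2\sqrt k\|U\|_F$. Termination follows by packing, and limit points are discussed afterwards. We retain two observations from that proof: a disjunction can be written as one inequality with absolute values, and a limit point should be replaced by the projection onto its range.

**Outer approximation.** Taking limits in cuts along a convergent subsequence is a classical idea, which we do not claim. It goes back to Cheney and Goldstein (1959) and Kelley (1960); see Eaves and Zangwill (1971) and Horst and Tuy (1996) for general treatments. Among recent works, the closest in technique is Bednarczuk et al. (2024, Theorem 5.3), who evaluate non-convex quadratic cuts at a cluster point. Göß et al. (2024) study cuts that exclude a ball around each iterate, and give both limit-point results and packing bounds. Our depth bound treats cuts as points of a compact index set, a viewpoint familiar from semi-infinite optimization (Blankenship and Falk 1976). None of our proofs invokes a result from these works or from BCLP.

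### 1.2. Contributions

Our main contribution is a proof of BCLP's Theorem 1, under the same hypotheses, from which the quantitative argument is removed. The chain of five inequalities, the auxiliary norm, and the packing step are replaced by one limit of the cut itself. The same limit shows that *every* limit point satisfies $Y=UU^\top$, a step the original proof leaves to the reader. We verify the validity of the cuts within the proof, in one line.

We also give two complements, which the main proof does not use. First, the packing argument of BCLP implicitly bounds the depth of the search tree, with exponent $n(n+1)/2+nk$. We obtain such a bound with exponent $n+k$. Second, we prove their result on the failure of McCormick disjunctions in a few lines and under a weaker hypothesis.

### 1.3. Structure

Section 2 recalls the relaxation and the disjunctions. Section 3 states and proves the convergence theorem and then states the depth bound. The two complements are proved in the Electronic Companion.

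### 1.4. Notations

We write $[n]=\{1,\dots,n\}$, $\mathbb I$ for the identity, and $\mathcal S^n$ for the symmetric $n\times n$ matrices, ordered by $\preceq$. The set $\mathcal Y_n^k$ consists of the orthogonal projections in $\mathcal S^n$ of rank at most $k$. Unit vectors have Euclidean norm one.

## 2. Formulations, Relaxations, and Disjunctions

In this section, we define the objects that appear in the theorem.

### 2.1. The Mixed-Projection Formulation and Its Relaxation

For $X\in\mathbb R^{n\times m}$ and $\Theta\in\mathcal S^m$, let

$$
F(X,\Theta)=\frac1{2\gamma}\operatorname{tr}(\Theta)+\frac12\sum_{(i,j)\in\mathcal I}(X_{i,j}-A_{i,j})^2 .
$$

The theorem concerns the following reformulation of Problem (1):

$$
v^\star=\min_{Y\in\mathcal Y_n^k,\;X,\;\Theta}\ F(X,\Theta)\quad\text{s.t.}\quad\begin{pmatrix}Y&X\\X^\top&\Theta\end{pmatrix}\succeq0. \tag{2}
$$

Its semidefinite relaxation has variables $z=(Y,U,X,\Theta)$, where $Y\in\mathcal S^n$ and $U\in\mathbb R^{n\times k}$:

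$$
\min_z\ F(X,\Theta)\quad\text{s.t.}\quad\begin{pmatrix}Y&X\\X^\top&\Theta\end{pmatrix}\succeq0,\quad UU^\top\preceq Y\preceq\mathbb I,\quad \operatorname{tr}(Y)\le k. \tag{3}
$$

We measure the violation of $Y=UU^\top$ by the continuous function

$$
\delta(z)=\lambda_{\max}(Y-UU^\top)=-\lambda_{\min}(UU^\top-Y).
$$

Following BCLP, we call a feasible point of (3) an *optimal, $\epsilon$-feasible* solution of (2) if $F(X,\Theta)\le v^\star$ and $\delta(z)\le\epsilon$.

### 2.2. Eigenvector Disjunctions

Let $\hat U$ come from a feasible point of (3), let $x$ be a unit vector, and write $u=U^\top x$ and $\hat u=\hat U^\top x$. The disjunction generated by $(\hat U,x)$ requires that, for at least one $S\subseteq[k]$,

$$
\begin{gathered}
u_j\in[-1,\hat u_j]\ \ (j\in S),\qquad u_j\in[\hat u_j,1]\ \ (j\notin S),\\
x^\top Yx\le\hat u^\top u+\sum_{j\in S}(\hat u_j-u_j)+\sum_{j\notin S}(u_j-\hat u_j).
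\end{gathered}\tag{4}
$$

At a feasible point of (3) we have $\|u\|_2\le1$, so $u$ lies in at least one of these $2^k$ boxes. On each box, the two sums add up to $\|u-\hat u\|_1$. Imposing (4) in (3) therefore amounts to imposing the single closed condition

$$
x^\top\big(Y-\hat UU^\top\big)x\ \le\ \big\|(U-\hat U)^\top x\big\|_1 , \tag{5}
$$

which we call a *cut*.

## 3. Convergence Guarantees

In this section, we prove the convergence theorem and then turn to the branch-and-bound tree.

### 3.1. The Convergence Theorem

**Theorem 1 (BCLP, Theorem 1).** *Fix $\epsilon\ge0$ and repeat the following for $\ell=1,2,\dots$:*

- *Let $z_\ell=(Y_\ell,U_\ell,X_\ell,\Theta_\ell)$ be any minimizer of (3) subject to the cuts added so far.*
- *Stop if $\delta(z_\ell)\le\epsilon$.*
- *Otherwise, choose a unit eigenvector $x_\ell$ for the smallest eigenvalue of $U_\ell U_\ell^\top-Y_\ell$, and add the cut generated by $(U_\ell,x_\ell)$.*

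*Then the following hold.*

*(a) If $\epsilon>0$, the procedure stops at some iteration $L$, and $z_L$ is an optimal, $\epsilon$-feasible solution of (2).*

*(b) If $\epsilon=0$, every limit point $Y^\star$ of $\{Y_\ell\}$ (the last iterate, if the procedure stops) defines an optimal solution of (2). Namely, if $P$ is the orthogonal projection onto the range of $Y^\star$, then $(P,X^\star,\Theta^\star)$ solves (2) for some $X^\star,\Theta^\star$.*

**Proof of Theorem 1.**

*Step 1: The iterates lie in a compact set.* Every $Y\in\mathcal Y_n^k$ equals $UU^\top$ for some $U\in\mathbb R^{n\times k}$. For such a pair, (5) reads $(u-\hat u)^\top u\le\|u-\hat u\|_1$, which holds because $\|u\|_\infty\le1$. Thus the feasible points of (2) survive all cuts, and every subproblem has value at most $v^\star$.

The feasible points of (3) with $F\le c$ form a compact set, since the positive semidefinite block matrix has trace at most $k+2\gamma c$ and $UU^\top\preceq\mathbb I$. Hence the iterates exist and lie in the compact set
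$$K=\{z\text{ feasible for (3)}: F(X,\Theta)\le v^\star\}.$$

*Step 2: Take the limit of the cuts.* Suppose the procedure never stops. Let $z^\star=(Y^\star,U^\star,X^\star,\Theta^\star)\in K$ be any limit point of $\{z_\ell\}$; one exists by Step 1. Choose a subsequence along which $z_\ell\to z^\star$ and the unit vectors $x_\ell$ converge to some $x^\star$. The $\ell$-th cut is closed and holds at all later iterates, so it holds at $z^\star$:

$$
x_\ell^\top\big(Y^\star-U_\ell U^{\star\top}\big)x_\ell\ \le\ \big\|(U^\star-U_\ell)^\top x_\ell\big\|_1 .
$$

Letting $\ell\to\infty$ along the subsequence gives $x^{\star\top}(Y^\star-U^\star U^{\star\top})x^\star\le0$. The left side is also the limit of $x_\ell^\top(Y_\ell-U_\ell U_\ell^\top)x_\ell=\delta(z_\ell)$, so $\delta(z^\star)\le0$. As $\delta(z_\ell)>\epsilon$ for every $\ell$, this forces $\epsilon=0$. Hence for $\epsilon>0$ the procedure stops, and it does so at a point of $K$. This proves (a).

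*Step 3: Pass to the projection.* Let $\epsilon=0$. By compactness, $Y^\star$ is the first component of a limit point (or last iterate) $z^\star\in K$. Step 2 (or the stopping rule) gives $\delta(z^\star)\le0$. Since also $Y^\star\succeq U^\star U^{\star\top}$, we have $Y^\star=U^\star U^{\star\top}$, and so $P\in\mathcal Y_n^k$. Moreover, $0\preceq Y^\star\preceq\mathbb I$ implies $Y^\star\preceq P$, so replacing $Y^\star$ by $P$ keeps the block matrix positive semidefinite. Thus $(P,X^\star,\Theta^\star)$ is feasible for (2) and has value at most $v^\star$. This proves (b). ∎

**Remark 1.** BCLP phrase part (b) as letting $\epsilon\to0$. The tolerance only determines when to stop, so this is the run with $\epsilon=0$. One may instead take the outputs of separate runs with tolerances tending to zero. These outputs lie in $K$ and their limit points satisfy $\delta\le0$, so Step 3 covers this reading too.

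**Remark 2.** The passage from $Y^\star$ to $P$, which the original proof also makes, cannot be omitted. If $A=0$ and $k=1$, take a unit vector $w$. Then $(\tfrac14ww^\top,\tfrac12w,0,0)$ is a legitimate first and last iterate, and $\tfrac14ww^\top$ is not a projection.

**Remark 3.** The cut (5) bounds $x^\top Yx$ by a sum over $j$ of the piecewise linear interpolants of $u_j\mapsto u_j^2$ at $-1,\hat u_j,1$. BCLP also consider adding further breakpoints. By convexity, the finer interpolant lies between $u_j^2$ and the original one. The finer cut is therefore closed, holds whenever $Y=UU^\top\preceq\mathbb I$, and implies (5). Our proof applies to it unchanged.

### 3.2. Depth of the Branch-and-Bound Tree

The proof above gives no iteration count. Packing does give one, and the bound improves if we pack the cuts rather than the iterates. A cut depends only on the $n+k$ numbers $(x,\hat U^\top x)$, whereas $(Y,U)$ has $n(n+1)/2+nk$ coordinates. This leads to the following result, proved in Section EC.1.

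**Proposition 1.** *Let $\epsilon>0$. Suppose that $(Y_\ell,U_\ell,x_\ell)$, $\ell\in[N]$, satisfy*

$$
U_\ell U_\ell^\top\preceq Y_\ell\preceq\mathbb I,\qquad\|x_\ell\|_2=1,\qquad x_\ell^\top(Y_\ell-U_\ell U_\ell^\top)x_\ell>\epsilon,
$$

*and that $(Y_j,U_j)$ satisfies the cut generated by $(U_i,x_i)$ whenever $i<j$. Then $N\le(1+12\sqrt k/\epsilon)^{n+k}$.*

Proposition 1 bounds the number of cuts in Theorem 1(a), independently of $m$, $\gamma$, and the data. It also applies to the branched nodes on any path of BCLP's search tree, because a node satisfies one branch of each ancestor's disjunction. The tree is thus finite under every node selection rule, even if the branching direction is only required to be a unit vector with violation above $\epsilon$.

## 4. Conclusion

The convergence of eigenvector disjunctions follows from three features of the cut (5). It is valid for projections, it is continuous in all its arguments, and at $U=\hat U$ it reduces to the constraint $x^\top(Y-UU^\top)x\le0$ that it approximates. Distance estimates are needed only to count iterations, and they can then be carried out in dimension $n+k$.

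# Electronic Companion

## EC.1. Proof of Proposition 1

Set $a_\ell=U_\ell^\top x_\ell$, so that $\|a_\ell\|_2\le1$. Fix $i<j$ and write

$$
d=\max\{\|x_i-x_j\|_2,\|a_i-a_j\|_2\},\qquad D=Y_j-U_jU_j^\top,\qquad u=U_j^\top x_i .
$$

Both $U_j$ and $D$ have operator norm at most one. Hence $u-a_i=U_j^\top(x_i-x_j)+(a_j-a_i)$ has Euclidean norm at most $2d$, and

$$
x_j^\top Dx_j-x_i^\top Dx_i=(x_j-x_i)^\top D(x_j+x_i)\le2d .
$$

The $i$-th cut at $(Y_j,U_j)$ says that $x_i^\top Dx_i\le(a_i-u)^\top u+\|u-a_i\|_1$. Since $\|u\|_2\le1$, the right side is at most $2(1+\sqrt k)d$. Therefore

$$
\epsilon<x_j^\top Dx_j\le(4+2\sqrt k)d\le6\sqrt k\,d .
$$

The points $(x_\ell,a_\ell)$ thus lie in the unit ball of the norm $\max\{\|x\|_2,\|a\|_2\}$ on $\mathbb R^{n+k}$, at pairwise distances above $2r$, where $r=\epsilon/(12\sqrt k)$. The balls of radius $r$ around them are disjoint and lie in the ball of radius $1+r$. Comparing volumes gives $N\le(1+1/r)^{n+k}$. ∎

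## EC.2. Failure of McCormick Disjunctions

BCLP motivate eigenvector disjunctions by showing that branching on the entries of $U$ is ineffective. For intervals $B,B'$, let $\mathcal M(B,B')$ be the convex hull of $\{(st,s,t):s\in B,\ t\in B'\}$ (McCormick 1976). For each $j\in[k]$, fix a set $\mathcal J_j\subseteq[n]$ of branched rows, and for each $i\in\mathcal J_j$ fix a subdivision of $[-1,1]$ into finitely many closed intervals.

A *branch* selects one interval $B_{i,j}$ from each subdivision and sets $B_{i,j}=[-1,1]$ for $i\notin\mathcal J_j$. It then adds to (3) variables $V_{i,j,j'}$ and the constraints

$$
(V_{i,j,j'},U_{i,j},U_{i,j'})\in\mathcal M(B_{i,j},B_{i,j'})\ \ \forall i,j,j',\qquad
\sum_{i=1}^nV_{i,j,j'}=\begin{cases}1&j=j',\\0&j\ne j'.\end{cases}
$$

**Proposition 2.** *If $|\mathcal J_j|\le n-1$ for every $j\in[k]$, then the least optimal value over all branches equals the optimal value of (3).*

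This is Proposition 1 of BCLP without its further hypothesis that $|\mathcal J_j\cup\mathcal J_{j'}|\le n-4$ for $j\neq j'$.

**Proof of Proposition 2.** Each branch restricts (3), so it suffices to find one that attains the value of (3). Take a minimizer of (3) and replace $U$ by $0$, which affects neither feasibility nor the objective. Choose a branch whose intervals all contain $0$. For each $j$, pick $i_j\notin\mathcal J_j$ and set $V_{i_j,j,j}=1$. Set all other entries of $V$ to zero.

The sum constraints hold. The triple $(0,0,0)$ belongs to every envelope of this branch. The triple $(1,0,0)$ belongs to $\mathcal M([-1,1],[-1,1])$, being the midpoint of $(1,1,1)$ and $(1,-1,-1)$. Hence the point is feasible for this branch. ∎
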